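# The Smallest Branch-and-Bound Trees for $\ell_0$-Penalized Recovery from Gaussian Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generic Branch-and-Bound solver of Elvira, Guyard and Herzet lets its user choose the convex loss and the convex penalty that accompany the $\ell_0$-norm. We ask how much this freedom can shrink the search tree. We consider the recovery of a $k$-sparse vector of $\mathbb R^n$, with $n^c\le k\le n^{1-c}$, from $m\sim2\alpha k\log(n/k)$ i.i.d. Gaussian measurements. We minimize the tree size over all rules for branching on single indices, and over all losses, penalties and weights of the framework that yield a sparse minimizer with squared error $o(k)$. If the nonzero entries are $\pm1$ and $\alpha<1$, this minimum is $\binom nk^{1-\alpha+\alpha\log\alpha+o(1)}$ with high probability. The lower bound is unconditional and allows every choice to depend on the signal itself. It is attained by a Big-M constraint and an explicit greedy rule when the signal-to-noise ratio diverges. For amplitudes with a nonincreasing magnitude density, such as Gaussian or Laplace, we prove a sharp threshold: $\binom nk^{\Omega(1)}$ leaves are necessary if $\alpha<1$, and $n+1$ leaves suffice for noiseless data if $\alpha>1$.

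## 1 Introduction

Exact solvers for sparse estimation address problems of the form

$$p^\star=\min_{x\in\mathbb R^n}\ f(Ax)+G(x),\qquad G(x)=\sum_{i=1}^ng(x_i),\qquad g=\lambda\|\cdot\|_0+h, \tag{1}$$

where $A\in\mathbb R^{m\times n}$. Specialized Branch-and-Bound (BnB) methods were first designed for the least-squares loss with a Big-M or ridge penalty [2, 16]. Elvira, Guyard and Herzet [13] extended them to every triple $(f,h,\lambda)$ with $\lambda>0$ such that:

- **(H0)** $f$ is closed, convex, differentiable and bounded below, and $0\in\operatorname{int}\operatorname{dom}f$.
- **(H1)** $h$ is closed, convex, coercive, even and finite at some positive point, and $h\ge h(0)=0$.

We call such triples *admissible*. Their method bounds each node through the biconjugate $g^{\star\star}$, which they obtain in closed form. One of their applications is the recovery of a sparse signal $x^\dagger$ from linear measurements.

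This generality makes the formulation a design variable. Many triples estimate $x^\dagger$ accurately, and one may hope that some of them have a small tree. The question matters most when there are too few measurements for $\ell_1$-minimization, since this is where an exact solver has the most to offer.

The earlier results that we know of do not answer it. Exponential lower bounds on BnB trees are classical for particular integer programs, both constructed [10, 17] and random [7]. A recent worst-case example for problems with indicator variables appears in [18], and conditional worst-case bounds for sparse regression in [15]. These results fix the formulation. Celentano and Montanari [4] optimize over symmetric convex penalties for Gaussian designs, but their estimators involve no branching. Closest to our setting, Gamarnik and Zadik [14] and Chen, Sheehan and Zadik [6] exhibit barriers in the least-squares landscape of binary signals. These barriers obstruct local search and Markov chains. They do not apply to a tree whose branching decisions may use the whole instance.

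**Contributions.** We work in the following regime, where $\alpha>0$ and $c\in(0,1/2)$ are fixed and $n\to\infty$.

- **(H2)** $x^\dagger$ is deterministic and has $k$ nonzero entries, with $n^c\le k\le n^{1-c}$.
- **(H3)** $A$ has i.i.d. $\mathcal N(0,1/m)$ entries, and $m/(2k\log(n/k))\to\alpha$.

The value $\alpha=1$ is the Donoho–Tanner threshold of $\ell_1$-minimization [11]. Our contributions are twofold.

First, we treat signals with entries in $\{0,\pm1\}$ and $\alpha<1$. Among all admissible triples with a sparse and accurate minimizer, the smallest tree has $\binom nk^{E(\alpha)+o(1)}$ leaves, where

$$E(\alpha)=1-\alpha+\alpha\log\alpha. \tag{2}$$

The exponent is attained by least squares with a Big-M constraint, which predates the generic framework. For these signals, no other loss or penalty improves it.

Second, we treat the amplitude distributions of the Bernoulli mixture models in [13, Section 5.3]. The smallest tree has size $\binom nk^{\Omega(1)}$ for every $\alpha<1$, and linear size for $\alpha>1$ and noiseless data. The exponent tends to $1$, that of exhaustive search, as $\alpha\to0$. Table 1 gives some values.

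| $\alpha$ | 0.01 | 0.1 | 0.25 | 0.5 |
|---|---|---|---|---|
| Amplitudes $\pm1$ (exact exponent, rounded) | 0.944 | 0.670 | 0.403 | 0.153 |
| Laplace amplitudes (lower bound) | 0.92 | 0.56 | 0.24 | 0.03 |

*Table 1. Exponent of $\binom nk$ in the size of the smallest tree. The last row evaluates (8) at $\theta=5,3,3,1$ for unit scale.*

**Outline.** Section 2 fixes the notation. Section 3 defines the smallest tree and gives a geometric condition that prevents pruning. Section 4 states the results. The proofs are in the appendices.

## 2 Notations and Conventions

We set $L=\log(n/k)$, so that $\log\binom nk\sim kL$. Under (H2), $L\asymp\log n$, and every power of $L$ is negligible against every positive power of $k$ or $n/k$.

The support of $x^\dagger$ is $S$. The columns of $A$ are $a_i$, and those of $Z=\sqrt m\,A$ are $z_i$. A set used as a subscript selects entries or columns. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm and $\Phi$ for the standard Gaussian measure on $\mathbb R^m$. "With high probability" (w.h.p.) means with probability tending to one. Inequalities are claimed for large $n$, and the minimum of an empty set is $+\infty$.

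We also use the function

$$\Psi_\alpha(t)=t-\alpha\log(1+t/\alpha),\qquad t\ge0.$$

It is positive for $t>0$, and $\Psi_\alpha(1-\alpha)=E(\alpha)$.

## 3 Some Key Quantities for the Tree Size

### 3.1 Pruning and Certificates

A node is a pair $\nu=(S_0,S_1)$ of disjoint index sets. The other indices are *free*. The relaxation used in [13] has value

$$r^\nu=\min_{x:\ x_{S_0}=0}\ f(Ax)+\sum_{i\in S_1}\big(h(x_i)+\lambda\big)+\sum_{i\text{ free}}g^{\star\star}(x_i). \tag{3}$$

A *tree* has root $(\emptyset,\emptyset)$. Each inner node branches on a free index $i$. Its $0$-child adds $i$ to $S_0$, and its $1$-child adds $i$ to $S_1$.

A tree is a *certificate* if $r^\nu\ge p^\star$ at every leaf. This inequality always holds at a node without free indices. Every completed BnB run produces a certificate, whatever its exploration order and primal heuristics. Dual bounds are covered because they do not exceed $r^\nu$. Fixing a variable by a dual bound on one child is a branching in which that child is a leaf. Such screening therefore changes the count by a factor of at most $n+1$, which does not affect our exponents.

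A vector $\hat x$ is *$\epsilon$-accurate* if

$$\|\hat x-x^\dagger\|^2\le\epsilon k\qquad\text{and}\qquad\|\hat x\|_0\le m.$$

**Definition 1.** $N_\epsilon$ is the least number of leaves of a certificate, over all admissible triples for which (1) has an $\epsilon$-accurate minimizer.

The minimum is taken after $A$ is drawn, so the triple and the tree may depend on both $A$ and $x^\dagger$. The observations enter (1) only through $f$. A lower bound on $N_\epsilon$ thus holds for every noise model.

### 3.2 Open Nodes

We next separate the geometry of $A$ from the choice of $(f,h,\lambda)$.

**Definition 2.** Let $X$ be an index set, $K$ a positive integer and $b\in\mathbb R^m$. A node is *$(X,K,b)$-open* if $S_0\cap X=\emptyset$ and some $\xi\in[0,1]^n$ satisfies

$$\xi_{X\cup S_0}=0,\qquad\xi_{S_1\setminus X}=1,\qquad\sum_i\xi_i=K,\qquad Z\xi=Kb. \tag{4}$$

Every ancestor of an open node is open, with the same $\xi$.

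**Proposition 1.** *Let $\hat x$ minimize (1) for an admissible triple. Let $\tilde x\in\mathbb R^n$, $v>0$ and an integer $K\ge1$ satisfy*

$$G(\tilde x)+Kg(v)<G(\hat x). \tag{5}$$

*Set $X=\operatorname{supp}\tilde x$ and $b=Z(\hat x-\tilde x)/(Kv)$. Then $r^\nu<p^\star$ at every $(X,K,b)$-open node.*

The proof is in Appendix C.1. Condition (5) says that replacing $\hat x$ by $\tilde x$ saves enough to pay for $K$ new entries of amplitude $v$. Condition (4) says that these entries, some of them fractional, can restore $A\hat x$ exactly. The value of the loss is then unchanged, whatever $f$ is.

## 4 Characterization of the Smallest Tree

### 4.1 Trees without Open Leaves

Appendix A.2 lists five properties of $Z$ that hold w.h.p. We call $Z$ *regular* if it has them. Our main technical result is deterministic.

**Proposition 2.** *Let the dimensions be as in (H2)-(H3). Consider, for infinitely many $n$, a regular matrix $Z$ and a triple $(X,K,b)$ with*

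$$|X|\le m,\qquad\frac Kk\to q_0\in(0,1],\qquad1-\frac{\|b\|^2}{2L}\to\gamma_0\in(0,1].$$

*Every tree without an $(X,K,b)$-open leaf has at least $\exp\big((\Psi_\alpha(q_0\gamma_0)-o(1))kL\big)$ leaves.*

The proof is in Appendix B. It sends a random walk down the tree and shows that the walk typically ends at an open node of very small probability. This is a probabilistic form of the asymmetric Prover–Delayer argument [3]. The transition probabilities are Gaussian tilts towards the current residual, in the spirit of stochastic localization [12].

The difficulty is that the tree knows the instance. It can try to discard in advance the columns that the walk will need, and to steer the walk towards columns already discarded. We show that the randomness of the walk makes the needed columns unpredictable, and that a decreasing safety margin absorbs the steering.

### 4.2 Signals with Constant Magnitude

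**Proposition 3.** *Assume (H2)-(H3), $\alpha<1$ and $x^\dagger\in\{0,\pm1\}^n$. For every sequence $\epsilon\to0$, w.h.p.*

$$N_\epsilon\ge\binom nk^{E(\alpha)-o(1)}.$$

The proof is in Appendix C.2. To match this bound, let $y=Ax^\dagger+e$ and take

$$f(w)=\tfrac12\|y-w\|^2,\qquad h(x)=\begin{cases}0&\text{if }|x|\le1,\\+\infty&\text{otherwise.}\end{cases} \tag{6}$$

At a node $\nu$, let $u^\nu$ be the component of $y$ orthogonal to the columns indexed by $S_1$. The *greedy tree* branches at every node that has a free index and satisfies $r^\nu\le p^\star$. It selects

$$i\in\operatorname*{argmax}_{l\text{ free}}\ |\langle a_l,u^\nu\rangle|. \tag{7}$$

This tree is a certificate. Best-bound-first search with rule (7) stays inside it, and needs to know neither $p^\star$ nor $S$.

**Proposition 4.** *Assume (H2)-(H3), $\alpha<1$ and $x^\dagger\in\{0,\pm1\}^n$. Consider (6) with a deterministic sequence $\lambda\to0$ and $\|e\|^2\le\lambda^2k$. There is a sequence $\epsilon\to0$ such that, w.h.p., every minimizer of (1) is $\epsilon$-accurate and the greedy tree has at most $\binom nk^{E(\alpha)+o(1)}$ leaves.*

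The proof is in Appendix D.1. A suitable $\lambda$ exists for any noise level $\|e\|^2=o(k)$, that is, whenever the signal-to-noise ratio diverges. Propositions 3 and 4 together give

$$\frac{\log N_\epsilon}{\log\binom nk}\ \longrightarrow\ 1-\alpha+\alpha\log\alpha$$

in probability, provided that $\epsilon\to0$ slowly enough.

The exponent equals $\max_{0<\zeta\le1}(1-\zeta+\alpha\log\zeta)$. Up to normalization, this is the logarithmic height of the noiseless first-moment curve of Gamarnik and Zadik [14], with $L$ in place of $\log n$. Our upper bound uses a first-moment count of the same kind. The lower bound shows that this height also governs the size of the shortest BnB proof of optimality.

### 4.3 Bernoulli Mixture Amplitudes

We now replace constant magnitudes by the following hypothesis.

- **(H4)** The empirical distribution of $(|x_i^\dagger|)_{i\in S}$ converges weakly to the law of a variable $W$ with a nonincreasing density on $(0,\infty)$.

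After conditioning on the signal, this covers the five amplitude laws of [13, Section 5.3]: normal, Laplace, exponential, half-normal and Gauss–Laplace. Put $W_\theta=\min(W,\theta)$ and

$$E_W(\alpha)=\sup_{\theta>0}\ \Psi_\alpha\!\left(\Pr(W\le\theta)\left[1-\alpha\frac{\mathbb E[W_\theta^2]}{(\mathbb EW_\theta)^2}\right]_+\right). \tag{8}$$

**Proposition 5.** *Assume (H2)-(H4) and $\alpha<1$. For every sequence $\epsilon\to0$, w.h.p. $N_\epsilon\ge\binom nk^{E_W(\alpha)-o(1)}$. Moreover, $E_W(\alpha)>0$, and $E_W(\alpha)\to1$ as $\alpha\to0$.*

**Proposition 6.** *Assume (H2)-(H3) and $\alpha>1$. W.h.p., $N_\epsilon\le n+1$ for every $\epsilon>0$. This is achieved by the least-squares loss with $y=Ax^\dagger$ and $h(x)=\sigma|x|$, for suitable $\sigma$ and $\lambda$.*

The proofs are in Appendices C.3 and D.2. Proposition 6 is a simple consequence of $\ell_1$ recovery, and shows that the range of $\alpha$ in Proposition 5 is sharp.

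Our lower bounds use the evenness of $h$ only to write $g(\hat x_i)=g(|\hat x_i|)$. They therefore remain valid if a nonnegativity constraint is added to $h$, as in the one-sided models of [13].

## 5 Conclusion

For i.i.d. Gaussian measurements and the signals considered here, no choice of loss, penalty or branching index gives the framework of [13] accurate estimates with small trees below the $\ell_1$ threshold. For constant magnitudes, the best exponent is exactly $1-\alpha+\alpha\log\alpha$. Improving it requires leaving the framework, for instance through stronger node bounds or more general disjunctions. For continuous amplitudes we have located the threshold, but we do not claim that the exponent (8) is optimal. Correlated designs are not covered.

## Appendix A. Technical Material

### A.1 Martingale bounds

**Lemma 1.** *Let $\chi_1,\chi_2,\dots$ be a finite adapted sequence in $\{0,1\}$, with conditional means $\pi_j$ such that $\sum_j\pi_j\le2k$ surely. Let $\zeta_j=\chi_j-\pi_j$, and let $(c_j)$ be bounded and predictable.*

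*a. $\mathbb E(\sum_jc_j\zeta_j)^2\le\mathbb E\sum_j\pi_jc_j^2$.*

*b. If $|c_j|\le\eta\le1$, the process $\exp\big(\sum_{j\le t}(c_j\zeta_j-\frac{1+\eta}2\pi_jc_j^2)\big)$ is a supermartingale.*

*c. If $|c_j|\le B$, then $\max_t|\sum_{j\le t}c_j\zeta_j|\le BL\sqrt k$ with probability at least $1-2e^{-L^2/8}$.*

*Proof.* Item a follows from the orthogonality of martingale increments. For item b, the conditional mean of $e^{c_j\zeta_j}$ is at most $\exp(\pi_j(e^{c_j}-1-c_j))$, and $e^x-1-x\le(1+|x|)x^2/2$ for $|x|\le1$. For item c, apply item b with $\eta=1$ to the coefficients $\pm Lc_j/(4B\sqrt k)$. The quadratic term is at most $L^2/8$, and the threshold becomes $L^2/4$. The maximal inequality for nonnegative supermartingales concludes. ∎

### A.2 Regular matrices

Let $n_0=\lceil kL^4\rceil$. The matrix $Z$ is *regular* if the following properties hold.

- **(R1)** $\big|\|z_i\|^2-m\big|\le L\sqrt m$ and $|\langle z_i,z_l\rangle|\le L\sqrt m$ for all $i\ne l$.
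- **(R2)** For every set $B$ of $N\ge1$ indices and all signs, $\|\sum_{i\in B}\pm z_i\|\le\sqrt{Nm}+N\sqrt{2\log(2eLn/N)}$.
- **(R3)** For every set $B$ of $n_0$ indices, $\|n_0^{-1}\sum_{i\in B}z_iz_i^{\mathsf T}\|_F^2\le(1+1/L)m$.
- **(R4)** Every intersection $C$ of at most $L$ closed halfspaces with $n\Phi(C)\ge n_0$ contains at least $n\Phi(C)/2$ columns of $Z$.
- **(R5)** The singular values of $A_S$ are within $2\sqrt{k/m}$ of $1$.

**Lemma 2.** *Under (H2)-(H3), $Z$ is regular w.h.p.*

*Proof.* Property (R1) follows from Bernstein's inequality and a union bound, with failure probability $n^2e^{-\Omega(L^2)}$. Property (R5) is the standard bound on Gaussian singular values [8, Theorem II.13].

A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2}$. Hence a given signed set violates (R2) with probability at most $(2eLn/N)^{-N}$. There are at most $(2en/N)^N$ signed sets of size $N$, and $\sum_{N\ge1}L^{-N}\to0$.

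The Schatten $4$-norm of $Z_B$ is $1$-Lipschitz. Its mean is at most $m^{1/4}$ times the mean operator norm, and so at most $m^{1/4}(\sqrt{n_0}+\sqrt m)$. Take $t=2\sqrt{n_0\log n}$ and a union bound over $B$. All these norms are then at most $m^{1/4}\sqrt{n_0}\,(1+O(L^{-3/2}))$. Taking fourth powers gives (R3).

For (R4), we use the relative deviation inequality [1]. If $\Phi_n$ is the empirical measure of the columns and $\Pi$ is the growth function of a class of sets, then

$$\Pr\Big(\exists C:\ \Phi(C)-\Phi_n(C)>t\sqrt{\Phi(C)}\Big)\le4\,\Pi(2n)\,e^{-nt^2/4}.$$

Here $\log\Pi(2n)\le L(m+1)\log(2n+1)=O(kL^3)$. The choice $t=\frac12\sqrt{n_0/n}$ gives the claim. ∎

### A.3 Weighted sums of columns

**Lemma 3.** *Let $Z$ be regular, and let $\rho\in[0,1/n_0]^n$ satisfy $\sum_i\rho_i\le1$. Put $\Sigma=\sum_i\rho_iz_iz_i^{\mathsf T}$.*

*a. $\|\Sigma\|_F^2\le(1+1/L)m$, and fewer than $n_0$ indices $l$ satisfy $z_l^{\mathsf T}\Sigma z_l>(1+1/L)m$.*

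*b. If $\sum_i\rho_i=1$, then $\frac12\|\sum_i\rho_iz_i\|^2\le\sum_i\rho_i\log(n\rho_i)+o(L)$, uniformly in $\rho$.*

*Proof.* For item a, increase the weights within $[0,1/n_0]$ until they sum to one. This does not decrease $\|\Sigma\|_F$. The new vector is a mixture of uniform distributions on sets of size $n_0$, so (R3) gives the first claim. For any set $B$ of size $n_0$, the Cauchy–Schwarz inequality and (R3) then give $n_0^{-1}\sum_{l\in B}z_l^{\mathsf T}\Sigma z_l\le(1+1/L)m$. This proves the second claim.

For item b, fix a unit vector $u$ and order the indices by decreasing $\langle z_i,u\rangle$. Applying (R2) to the first $i$ indices gives

$$\langle z_i,u\rangle\le\sqrt{m/i}+\sqrt{2\log(2eLn/i)}.$$

Let $H=\sum_{i\le n}1/i$ and $D=\sum_i\rho_i\log(n\rho_i)\in[0,L]$. By concavity of the logarithm, $\sum_i\rho_i\log(1/(i\rho_i))\le\log H$. Concavity of the square root now yields

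$$\sum_i\rho_i\langle z_i,u\rangle\le\sqrt{mH/n_0}+\sqrt{2D+2\log(2eLH)}.$$

The first term is $o(1)$, and $\log(2eLH)=o(L)$. Maximize over $u$ and square. ∎

## Appendix B. Proof of Proposition 2

### B.1 Parameters

Let $\gamma(q)=\gamma_0+\alpha/q_0-\alpha/q$. This function is increasing, vanishes at $q_*=\alpha q_0/(\alpha+q_0\gamma_0)$, and satisfies

$$\int_{q_*}^{q_0}\gamma(q)\,dq=\Psi_\alpha(q_0\gamma_0). \tag{9}$$

Fix $q'\in(q_*,q_0)$ and $0<\omega<\gamma(q')/9$, and put $\eta_0=(\omega q')^2/2$. For an integer $T$, define

$$\delta=\frac{q_0-q'}T,\qquad q_t=q_0-t\delta,\qquad\gamma_t=\gamma_0-\sum_{r<t}\frac{\alpha\delta}{q_{r+1}^2}\qquad(0\le t\le T).$$

As $T\to\infty$, we have $\max_t|\gamma_t-\gamma(q_t)|\to0$. Fix $T$ large enough that

$$\gamma_T\ge8\omega\qquad\text{and}\qquad4\big(\sqrt{\alpha\delta}/q'+\delta\big)\le\eta_0. \tag{10}$$

These parameters do not depend on $n$. All error terms below are uniform in the tree, the path, the indices and the directions considered.

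### B.2 A random walk

Take a tree without open leaves. Extend it arbitrarily below its leaves until no free index remains. We walk down the extended tree in phases $t=0,\dots,T-1$.

When the current node branches on $i\in X$, the walk moves to the $1$-child. When it branches on $i\notin X$ during phase $t$, we say that $i$ is *tested*. The walk then draws $\chi_i\in\{0,1\}$ with mean $\pi_t(i)$, defined below, and moves to the $\chi_i$-child.

Let $Q_t$ be the set of indices tested in phase $t$. Put $J_t=\{i\in Q_t:\chi_i=1\}$ and $P_t=\sum_{i\in Q_t}\pi_t(i)$. The phase ends as soon as $P_t\ge\delta k$, in which case it is *complete*. It also ends if no free index remains. The walk stops at the end of phase $T-1$.

For $0\le t\le T$, define

$$K_t=K-\sum_{r<t}|J_r|,\qquad b_t=\frac1{K_t}\Big(Kb-\sum_{r<t}\sum_{i\in J_r}z_i\Big),$$

with $b_t=0$ if $K_t\le0$. The probabilities are $\pi_t(i)=\min\{w_t(i),\bar\pi_t\}$, where

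$$w_t(i)=\frac kn\exp\Big(\omega^2q_{t+1}^2L+\langle z_i,b_t\rangle-\tfrac12\|b_t\|^2\Big),\qquad\bar\pi_t=e^{-(\gamma_t-7\omega)L}. \tag{11}$$

Surely, $P_t\le\delta k+1$ and $\pi_t(i)\le e^{-\omega L}\le\delta k/n_0$. Hence Lemma 1 applies to the sequence of tests, and Lemma 3a applies to the weights $\pi_t(i)/(\delta k+1)$ on $Q_t$.

For $i\in Q_r$, let $\zeta_i=\chi_i-\pi_r(i)$. Define

$$Y_r=\sum_{i\in Q_r}\zeta_iz_i,\qquad M_r=-\frac{Y_r}{q_{r+1}k},\qquad V_r(l)=\sum_{i\in Q_r}\pi_r(i)\frac{\langle z_i,z_l\rangle^2}{(q_{r+1}k)^2}.$$

Finally, with $\eta=L\sqrt m/(q'k)=o(1)$, set

$$\mathcal E_{s,t}(l)=\exp\sum_{s<r<t}\Big(\langle z_l,M_r\rangle-\tfrac{1+\eta}2V_r(l)\Big).$$

**Lemma 4.** *With probability $1-o(1)$ over the walk, the following hold for all $r<T$ and $s<t\le T$.*

*a. $|J_r|=P_r+o(k)$ and $\|Y_r\|^2=mP_r+o(mk)$.*

*b. $|\langle d,M_r\rangle|\le\|d\|$ for all $d\in\{b_0,\dots,b_r,M_0,\dots,M_{r-1}\}$.*

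*c. $\sum_{l\in Q_s}\pi_s(l)\,\mathcal E_{s,t}(l)\le kL$.*

*Proof.* Since $T$ is fixed, each statement can be treated separately.

*Item a.* Lemma 1c gives $\big||J_r|-P_r\big|\le L\sqrt k$. Let $Y^{(l)}$ be the partial sum of $Y_r$ just before $l\in Q_r$ is tested. Then

$$\|Y_r\|^2=\sum_{l\in Q_r}\zeta_l^2\|z_l\|^2+2\sum_{l\in Q_r}\zeta_l\langle z_l,Y^{(l)}\rangle.$$

As $\pi_r\le e^{-\omega L}$, we have $\sum_l\zeta_l^2=|J_r|+o(k)$. By (R1), the first sum is therefore $mP_r+o(mk)$.

For each fixed $l$, apply Lemma 1c with coefficients $\langle z_l,z_i\rangle$ for $i\in Q_r\setminus\{l\}$, and zero for the other tests. By (R1) and a union bound, $|\langle z_l,Y^{(l)}\rangle|\le L^2\sqrt{mk}$ for all $l\in Q_r$, except with probability $2ne^{-L^2/8}=o(1)$. Now apply Lemma 1c to the predictable coefficients $\langle z_l,Y^{(l)}\rangle$, truncated at this level. It bounds the second sum in absolute value by $L^3k\sqrt m=o(mk)$.

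*Item b.* The vector $d$ is known at the start of phase $r$, and we may normalize it. Lemmas 1a and 3a give

$$\mathbb E\langle d,M_r\rangle^2\le\frac{(\delta k+1)\sqrt{2m}}{(q'k)^2}=o(1).$$

Chebyshev's inequality concludes.

*Item c.* Condition on the walk up to the end of phase $s$. An index $l\in Q_s$ is never tested again. By (R1), the later coefficients $-\langle z_l,z_i\rangle/(q_{r+1}k)$ are thus at most $\eta$ in absolute value. By Lemma 1b, $\mathcal E_{s,t}(l)$ has conditional mean at most one. The sum has mean at most $\delta k+1$, and Markov's inequality concludes. ∎

We call a path *good* if it satisfies the conclusions of Lemma 4.

### B.3 Motion of the residual

**Lemma 5.** *Consider a good path on which phases $0,\dots,t-1$ are complete, where $0\le t\le T$. Let $R_r=b_{r+1}-b_r-M_r$. For $r<t$ and $s\le t$, we have $K_s=q_sk+o(k)$ and*

$$\tfrac12\|M_r\|^2=(\gamma_r-\gamma_{r+1})L+o(L),\qquad\|R_r\|\le(\omega\delta+o(1))\sqrt{2L}, \tag{12}$$

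$$\tfrac12\|b_s\|^2\le(1-\gamma_s+3\omega)L,\qquad\tfrac12\|b_t-b_s\|^2\ge(\gamma_s-\gamma_t-3\omega)L. \tag{13}$$

*Proof.* The estimates of $K_s$ and $\|M_r\|$ follow from Lemma 4a, since $P_r=\delta k+O(1)$ and $m\sim2\alpha kL$.

Let $\rho_i=\pi_r(i)/P_r$ on $Q_r$, and let $\bar z=\sum_i\rho_iz_i$. Lemma 3b and (11) give

$$\tfrac12\|\bar z\|^2\le\omega^2q_{r+1}^2L+\langle\bar z,b_r\rangle-\tfrac12\|b_r\|^2+o(L).$$

Equivalently, $\|\bar z-b_r\|\le(\omega q_{r+1}+o(1))\sqrt{2L}$. The definition of $b_{r+1}$ gives

$$b_{r+1}-b_r=-\frac{Y_r+P_r(\bar z-b_r)+(P_r-|J_r|)\,b_r}{K_{r+1}}.$$

By induction on $r$, we have $\|b_r\|=O(\sqrt L)$. The first term contributes $M_r$ up to an error $o(\sqrt L)$. The second has norm at most $(\omega\delta+o(1))\sqrt{2L}$, and the third has norm $o(\sqrt L)$. This proves (12).

By Lemma 4b, the pairwise inner products of $b_0,M_0,\dots,M_{t-1}$ are $o(L)$. Hence

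$$\tfrac12\Big\|b_0+\sum_{r<s}M_r\Big\|^2=(1-\gamma_s)L+o(L),\qquad\tfrac12\Big\|\sum_{s\le r<t}M_r\Big\|^2=(\gamma_s-\gamma_t)L+o(L).$$

Since $\sum_r\|R_r\|\le(\omega+o(1))\sqrt{2L}$ and $2\omega+\omega^2<3\omega$, the triangle inequality gives (13). ∎

### B.4 Survival of the useful columns

Under the hypotheses of Lemma 5, let $\Lambda=2\sqrt{2T+1}$. For a unit vector $u$, let $C_t(u)$ be the set of all $z\in\mathbb R^m$ such that

$$\langle z-b_t,u\rangle\ge0\quad\text{and}\quad|\langle z-b_t,d\rangle|\le\Lambda\|d\|\ \text{ for all }d\in\{b_0,\dots,b_t,M_0,\dots,M_{t-1}\}.$$

**Lemma 6.** *Under the hypotheses of Lemma 5, for every unit vector $u$, at least*

$$n\exp\big(-\tfrac12\|b_t\|^2-o(L)\big)\ \ge\ ke^{4\omega L}$$

*indices $l\notin X\cup Q_0\cup\dots\cup Q_{t-1}$ satisfy $z_l\in C_t(u)$. Moreover, if $t<T$, then phase $t$ is complete.*

*Proof.* Write $C=C_t(u)$. We count the columns in $C$, and then show that few of them have been tested.

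*Columns in $C$.* By Chebyshev's inequality, $C$ has probability at least $\frac12-(2T+1)/\Lambda^2=\frac14$ under $\mathcal N(b_t,I_m)$. Comparing this density with that of $\Phi$ on $C$ gives

$$\Phi(C)\ge\tfrac14\exp\big(-\tfrac12\|b_t\|^2-\Lambda\|b_t\|\big).$$

By (10) and (13), $n\exp(-\frac12\|b_t\|^2)\ge ke^{5\omega L}$. Thus (R4) applies, and the number of columns in $C$ is at least

$$n\exp\big(-\tfrac12\|b_t\|^2-o(L)\big). \tag{14}$$

*Their probabilities.* Let $z_l\in C$ and $s\le\min(t,T-1)$. Since $\langle z_l,b_s\rangle=\langle b_t,b_s\rangle+o(L)$, we have

$$\log\Big(\frac nk\,w_s(l)\Big)=\omega^2q_{s+1}^2L+\tfrac12\|b_t\|^2-\tfrac12\|b_t-b_s\|^2+o(L). \tag{15}$$

By (13), $\log w_s(l)\le-(\gamma_s-6\omega-\omega^2)L+o(L)<\log\bar\pi_s$. Therefore $\pi_s(l)=w_s(l)$.

*Columns of $C$ tested in a phase $s<t$.* Put $M=\sum_{s<r<t}M_r$ and $R=\sum_{s<r<t}R_r$, so that $b_t-b_{s+1}=M+R$. By Lemma 3a, all indices $l$, with at most $Tn_0$ exceptions, satisfy

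$$V_r(l)\le\frac{(1+1/L)\,m\,(\delta k+1)}{(q_{r+1}k)^2}=\|M_r\|^2+o(L)\qquad\text{for all }r<t.$$

Let $l\in Q_s$ be such an index, with $z_l\in C$. Lemma 4b gives $\sum_{s<r<t}\|M_r\|^2=\|M\|^2+o(L)$ and $\langle b_{s+1},M\rangle=o(L)$. The definition of $C$ gives $\langle z_l,M\rangle=\langle b_t,M\rangle+o(L)$. Consequently,

$$\begin{aligned}\log\mathcal E_{s,t}(l)&\ge\langle b_t-b_{s+1},M\rangle-\tfrac12\|M\|^2-o(L)\\&=\tfrac12\|b_t-b_{s+1}\|^2-\tfrac12\|R\|^2-o(L).\end{aligned} \tag{16}$$

By (12), $\frac12\|R\|^2\le\omega^2(q_{s+1}-q_t)^2L+o(L)$. By (13), the vectors $b_0,\dots,b_t$ have norm at most $\sqrt{2L}$. Hence (12) and (10) give

$$\tfrac12\Big|\|b_t-b_s\|^2-\|b_t-b_{s+1}\|^2\Big|\le2\sqrt{2L}\,\|b_{s+1}-b_s\|\le\eta_0L.$$

We also have $\omega^2\big(q_{s+1}^2-(q_{s+1}-q_t)^2\big)\ge\omega^2q_t^2\ge2\eta_0$. Adding (15) and (16) therefore yields

$$\pi_s(l)\,\mathcal E_{s,t}(l)\ge\frac kn\exp\big(\tfrac12\|b_t\|^2+\eta_0L-o(L)\big).$$

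By Lemma 4c, there are at most $n\exp(-\frac12\|b_t\|^2-\eta_0L+o(L))$ such indices. This is negligible compared with (14), and so are $Tn_0$ and $|X|$. Summing over $s<t$ proves the first claim.

*Completion of phase $t$.* By (15) with $s=t$, the probabilities $\pi_t(l)$ of the surviving indices sum to at least $k\exp(\omega^2q_{t+1}^2L-o(L))>\delta k$. Phase $t$ therefore cannot exhaust the free indices without being complete. ∎

### B.5 Counting the leaves

By Lemma 6 and induction on $t$, all phases of a good path are complete. Let $\nu$ be the node where such a path stops, and let $F$ be its set of free indices outside $X$.

By Lemma 6 with $t=T$, every closed halfspace with $b_T$ on its boundary contains at least $K_T$ columns indexed by $F$. The point $K_Tb_T$ therefore cannot be strictly separated from the compact convex set

$$\Big\{Z_F\,\xi:\ \xi\in[0,1]^F,\ \textstyle\sum_i\xi_i=K_T\Big\},$$

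so it belongs to this set. Extend the corresponding $\xi$ by $1$ on $J_0\cup\dots\cup J_{T-1}$ and by $0$ elsewhere. This vector satisfies (4), and the walk never puts an index of $X$ in $S_0$. Hence $\nu$ and all its ancestors are open. None of them is a leaf of the original tree, so $\nu$ belongs to that tree.

By Lemma 4a, the probability that the walk stops at this particular node is at most

$$\prod_{t<T}\bar\pi_t^{\,|J_t|}=\exp\Big(-kL\Big[\sum_{t<T}\delta(\gamma_t-7\omega)+o(1)\Big]\Big).$$

Good paths have total probability $1-o(1)$. The stopping rule depends only on the path, so no stopping node lies below another. Distinct stopping nodes thus have distinct leaves below them. The number $N$ of leaves consequently satisfies

$$\liminf\frac{\log N}{kL}\ge\sum_{t<T}\delta(\gamma_t-7\omega).$$

Let $T\to\infty$, then $\omega\to0$, then $q'\to q_*$. By (9), the right-hand side tends to $\Psi_\alpha(q_0\gamma_0)$. ∎

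## Appendix C. Lower Bounds for All Losses and Penalties

### C.1 Proof of Proposition 1

Let $\xi$ satisfy (4), and put $x=\tilde x+v\xi$. Then $x_{S_0}=0$ and $Ax=A\hat x$. We bound the cost of each index in (3).

- An index $i\in X$ costs at most $g(\tilde x_i)$, since $x_i=\tilde x_i\ne0$ and $g^{\star\star}\le g$.
- An index $i\in S_1\setminus X$ costs $g(v)=\xi_ig(v)$.
- A free index $i\notin X$ costs $g^{\star\star}(\xi_iv)\le\xi_ig(v)$, by convexity and $g(0)=0$.

Hence $r^\nu\le f(A\hat x)+G(\tilde x)+Kg(v)<p^\star$. ∎

### C.2 Proof of Proposition 3

By Lemma 2, it suffices to prove the bound uniformly over regular matrices. We may therefore fix, along an arbitrary subsequence of dimensions, regular matrices, admissible triples, $\epsilon$-accurate minimizers $\hat x$ and certificates. Note that $G(\hat x)<\infty$.

Let $U=\{i\in S:|\hat x_i-x_i^\dagger|\le\epsilon^{1/4}\}$. Accuracy gives $|U|\ge(1-\sqrt\epsilon)k$. Obtain $\tilde x$ from $\hat x$ by setting the entries in $U$ to zero. Take $v=1-\epsilon^{1/4}$ and $K=|U|-1$. Since $g$ is even and nondecreasing on $[0,\infty)$, and $g(v)\ge\lambda>0$,

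$$G(\hat x)-G(\tilde x)\ge|U|\,g(v)>Kg(v).$$

Thus (5) holds, and by Proposition 1 the certificate has no open leaf.

We have $|X|\le m$ and $K/k\to1$. The vector $\hat x-\tilde x$ is supported on $S$ and has squared norm $(1+o(1))k$. By (R5),

$$\|b\|^2=(1+o(1))\,m/k=(2\alpha+o(1))L.$$

Proposition 2 applies with $q_0=1$ and $\gamma_0=1-\alpha$. ∎

### C.3 Proof of Proposition 5

Fix sequences as in Appendix C.2, and fix $\theta>0$ for which the bracket in (8) is positive. By accuracy, the empirical distribution of $(|\hat x_i|)_{i\in S}$ also converges to the law of $W$. We approximate soft thresholding at level $\theta$ using only magnitudes that already occur in $\hat x$. This makes the comparison valid for every $h$.

For an integer $N$ and $0\le j<N^2$, let

$$B_j=\{i\in S:\ j\theta/N<|\hat x_i|\le(j+1)\theta/N\}.$$

Choose $B_j'\subseteq B_j$ of size $\min_{l\le j}|B_l|$, and put $U=\bigcup_jB_j'$. For fixed $N$, the limits of $|B_j|/k$ are nonincreasing in $j$ by (H4). Hence $|U|/k\to\Pr(W\le N\theta)$. Letting $N\to\infty$ slowly enough, we obtain $|U|=k-o(k)$.

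Let $U_0=\bigcup_{j<N}B_j'$. Choose an injection $\iota:U\setminus U_0\to U$ that maps each $B_j'$ into $B_{j-N}'$. Define

$$\tilde x_i=\begin{cases}0&\text{if }i\in U_0,\\\operatorname{sign}(\hat x_i)\,|\hat x_{\iota(i)}|&\text{if }i\in U\setminus U_0,\\\hat x_i&\text{otherwise.}\end{cases}$$

Put $d=\hat x-\tilde x$, and let $D$ be the complement in $U$ of the image of $\iota$. Then

$$|D|=|U_0|,\qquad G(\hat x)-G(\tilde x)=\sum_{i\in D}g(|\hat x_i|),\qquad\|d\|_1=\sum_{i\in D}|\hat x_i|.$$

Take $v=\|d\|_1/|D|$ and $K=|D|-1$. As $g$ is convex on $(0,\infty)$, Jensen's inequality gives $G(\hat x)-G(\tilde x)\ge|D|\,g(v)$. Thus (5) holds. Moreover, $|X|\le m$ and $K/k\to\Pr(W\le\theta)>0$.

The vector $d$ is supported on $U$, where $|d_i|$ is within $\theta/N$ of $\min(|\hat x_i|,\theta)$. Hence $\|d\|_1/k\to\mathbb EW_\theta$ and $\|d\|^2/k\to\mathbb E[W_\theta^2]$. By (R5),

$$\frac{\|b\|^2}{2L}=(1+o(1))\frac{m\|d\|^2}{2L\|d\|_1^2}\ \longrightarrow\ \alpha\frac{\mathbb E[W_\theta^2]}{(\mathbb EW_\theta)^2}.$$

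Propositions 1 and 2 give the bound for this $\theta$. We then take the supremum over $\theta$.

Finally, $W_\theta/\theta\to1$ boundedly as $\theta\to0$, so $\mathbb E[W_\theta^2]/(\mathbb EW_\theta)^2\to1$. Hence $E_W(\alpha)>0$ for $\alpha<1$. For fixed $\theta$, the expression under the supremum in (8) tends to $\Pr(W\le\theta)$ as $\alpha\to0$. Since $E_W\le1$, this gives $E_W(\alpha)\to1$. ∎

## Appendix D. Construction of Small Trees

### D.1 Proof of Proposition 4

Let $K=\lceil(1+\lambda)k\rceil$. Evaluating (1) at $x^\dagger$ gives $p^\star<\lambda K$. For the penalty (6), $g^{\star\star}(x)=\lambda|x|$ on $[-1,1]$ and $+\infty$ elsewhere [13].

**Residuals in the greedy tree.** We adapt the classical recursion for the orthogonal greedy algorithm [9]. By (R1) and (R5), there is a deterministic sequence $\eta\to0$ such that, for regular $Z$,

$$2\lambda\le\eta^3,\qquad\max_i\|a_i\|^2\le1+\eta,\qquad\|y\|^2\le(1+\eta)K.$$

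Put $C=(1+\eta)/(1-\eta)^2$. We claim that every node of the greedy tree satisfies

$$|S_1|\le K,\qquad\|u^\nu\|^2\le\max\{\eta K,\ C(K-|S_1|+1)\}. \tag{17}$$

This holds at the root and passes to $0$-children. Consider the $1$-child of a node with $|S_1|=j$. Let $u$ and $u'$ be the residuals of the parent and the child, and let $x$ solve the parent's relaxation. Since $r^\nu<\lambda K$, we have

$$j<K,\qquad\|y-Ax\|^2\le2\lambda K,\qquad\sum_{l\text{ free}}|x_l|\le K-j.$$

If $\|u\|^2\le\eta K$ or $u'=0$, then (17) holds at the child. Otherwise $\|y-Ax\|\le\eta\|u\|$, and the index $i$ selected by (7) satisfies

$$\|u\|^2=\langle u,y-Ax\rangle+\langle u,Ax\rangle\le\eta\|u\|^2+(K-j)\,|\langle a_i,u\rangle|.$$

It follows that

$$\|u'\|^2\le\|u\|^2-\frac{\langle a_i,u\rangle^2}{\|a_i\|^2}\le\|u\|^2-\frac{\|u\|^4}{C(K-j)^2}.$$

Taking reciprocals and using (17) at the parent gives

$$\frac1{\|u'\|^2}\ge\frac1{C(K-j+1)}+\frac1{C(K-j)^2}\ge\frac1{C(K-j)}.$$

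This proves (17).

For an index set $J$, write $\ell=|S\setminus J|$ and $j'=|J\setminus S|$, so that $k-|J|=\ell-j'$. Let $\Delta(J)$ be the squared distance from $Ax^\dagger$ to the span of $A_J$. By (17) and $\|e\|^2=o(k)$, there is a deterministic positive sequence $\eta'\to0$ such that the set $J=S_1$ of every leaf satisfies

$$|J|\le2k,\qquad\Delta(J)\le\ell-j'+\eta'k. \tag{18}$$

Distinct leaves have distinct sets $S_1$. It therefore suffices to count the solutions of (18).

**Counting supports.** We now condition only on a matrix $A_S$ satisfying (R5). Then $\Delta(J\cap S)\ge(1-o(1))\ell$. Let $|J|\le2k$ and $\ell\ge1$. By rotational invariance, the ratio $B=\Delta(J)/\Delta(J\cap S)$ has the Beta distribution with parameters $a=(m-|J|)/2$ and $j'/2$. It equals $1$ if $j'=0$.

Take $s=\lfloor m/2\rfloor-2k\sim\alpha kL$. Since $a-s\ge k$ and $j'/2\le k$,

$$\mathbb EB^{-s}=\prod_{i=1}^s\Big(1+\frac{j'/2}{a-i}\Big)\le(m/k)^k=e^{o(kL)}.$$

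Markov's inequality gives, uniformly in $J$ and $\theta\ge0$,

$$\Pr\big(\Delta(J)\le\theta\ell\big)\le\theta^se^{o(kL)}. \tag{19}$$

The number of sets with a given $j'$ is at most $2^kn^{j'}/j'!\le e^{j'L+2k}$. Those with $j'\le\eta'k$ thus number $e^{o(kL)}$. For the others, write $j'=(\eta'+t)k$ with $t>0$. Then (18) forces $\ell\ge1$, $t\le1$ and $\Delta(J)\le\ell-tk\le(1-t)\ell$. By (19), the expected number of solutions of (18) is at most

$$e^{o(kL)}\max_{0\le t\le1}e^{tkL}(1-t)^s=\exp\big((E(\alpha)+o(1))kL\big).$$

Markov's inequality and Lemma 2 prove the bound on the number of leaves.

**Accuracy.** Let $\hat x$ be any minimizer, and let $J$ be its support. From $p^\star<\lambda K$, we obtain $|J|<K$ and $\|A(\hat x-x^\dagger)\|^2=o(k)$. After enlarging $\eta'$ if necessary, $\Delta(J)\le\eta'k$.

If $\ell\ge\sqrt{\eta'}\,k$, then $\Delta(J)\le\sqrt{\eta'}\,\ell$. By (19), the probability that some set of size at most $2k$ has both properties is at most $e^{O(kL)}(\eta')^{s/2}=o(1)$. Hence, w.h.p., $\ell=o(k)$ and $j'=|J|-k+\ell=o(k)$.

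The entries of $\hat x$ lie in $[-1,1]$, so $\|\hat x_{S^c}\|^2\le j'=o(k)$. By convexity of the norm and (R2),

$$\|A_{S^c}\hat x_{S^c}\|\le\sqrt{j'}+O(j'/\sqrt k)=o(\sqrt k).$$

Therefore $\|A_S(\hat x_S-x_S^\dagger)\|=o(\sqrt k)$, and (R5) gives $\|\hat x-x^\dagger\|^2=o(k)$. Finally, $\|\hat x\|_0<K\le m$. ∎

### D.2 Proof of Proposition 6

Let $\beta(S_0)=\min\{\|x\|_1:Ax=y,\ x_{S_0}=0\}$. If $m$ exceeds $2kL+5k/4$ by a fixed factor larger than one, then $x^\dagger$ is w.h.p. the unique minimizer of $\|x\|_1$ subject to $Ax=y$ [5, Corollary 3.3 and Proposition 3.10]. This applies when $\alpha>1$. We can then choose $\lambda'>0$ such that

$$\beta(\{i\})>\|x^\dagger\|_1+\lambda'k\qquad\text{for all }i\in S.$$

Take $\lambda=\sigma\lambda'$. Then $g^{\star\star}(x)=\sigma|x|$ by [13], and $p^\star/\sigma\le\|x^\dagger\|_1+\lambda'k$. By convergence of the quadratic penalty method,

$$r^\nu/\sigma\ \longrightarrow\ \beta(S_0)+\lambda'|S_1|\qquad\text{as }\sigma\downarrow0.$$

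Branch on the indices of $S$ one after another, continuing each time in the $1$-child. Then branch on the other indices, continuing each time in the $0$-child. This tree has $n+1$ leaves.

The leaf $(S^c,S)$ has no free index. Every other leaf has either $S_0=\{i\}$ for some $i\in S$, or $|S_1|=k+1$. In both cases, $r^\nu>p^\star$ for small $\sigma$. The tree is therefore a certificate, and every minimizer $\hat x$ has support $S$.

Finally, $\frac12\|A_S(\hat x_S-x_S^\dagger)\|^2\le p^\star=O(\sigma)$. By (R5), $\hat x$ is $\epsilon$-accurate once $\sigma$ is small enough. ∎
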